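# FAILURE AND REPAIR OF A LARGE-SYSTEM FIXED-POINT LAW FOR SPARSE BAYESIAN LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Xiao and Slock stated that, under Gaussian designs, every fixed point of Sparse Bayesian Learning obeys a translated noncentral chi-square law and a three-scalar closure. Both statements are false, so neither has a proof at full strength. One trace identity and the Cauchy–Schwarz inequality show that the failure persists for evidence maximizers with matched noise. We then prove what we can in their place. Two closure equations survive in empirical form. When the algorithmic noise level is large compared with the true noise level and the mean absolute signal, all stationary points share one corrected law. This law was previously obtained under regularity assumptions on a selected branch, which our proof does not need.

***Index Terms*—** Sparse Bayesian Learning, counterexample, state evolution, large-system limit

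## 1. INTRODUCTION

Sparse Bayesian Learning (SBL) fits one prior variance per coefficient by maximizing the evidence, often through expectation-maximization (EM) [3, 4]. Xiao and Slock [1, Theorems 1 and 2] proposed a limiting law for these variances and a closed system for its parameters. Their argument treats a leave-one-out resolvent as independent of the omitted column, although the remaining variances were fitted using that column. They identify this dependence in a later paper [2] and derive a corrected law with an additional response parameter. That derivation assumes compatible continuations of a selected branch, bounded variances, a Hessian gap, and control of support changes. The corrected equations below are theirs.

This paper establishes three results: (i) counterexamples to both theorems of [1], with no assumption on branches; (ii) the first two closure equations in empirical form, uniformly over variances with bounded average; and (iii) the corrected law at every stationary point in a high-threshold regime. For (iii) we follow Bayati and Montanari [5] in comparing a solution with approximate message passing (AMP), started at its limiting variance as in [6]. A nonconvex use of AMP appears in [7]. Letting restricted curvature dominate a concave penalty is the idea of [8], and the penalty view of SBL is developed in [9]. Uniform resolvent bounds in the spirit of (ii) are used for spin glasses in [10].

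## 2. MODEL AND FIXED-POINT CONDITIONS

Let $\mathbf y=\mathbf A\mathbf x+\mathbf v$, where $\mathbf A=[\mathbf a_1,\dots,\mathbf a_n]\in\mathbb R^{m\times n}$ has independent $\mathcal N(0,1/m)$ entries and $\mathbf x$ is deterministic. The noise $\mathbf v\sim\mathcal N(\mathbf 0,\sigma_g^2\mathbf I)$ is independent of $\mathbf A$, with $\sigma_g>0$. Limits are taken as $m/n\to\delta\in(0,1)$. For $\boldsymbol\Gamma=\mathrm{diag}(\boldsymbol\gamma)$ with $\boldsymbol\gamma\ge0$, put

$$\mathbf Q=(\sigma^2\mathbf I+\mathbf A\boldsymbol\Gamma\mathbf A^\top)^{-1},\quad \mathbf q=\mathbf Q\mathbf y,\quad \mathbf p=\mathbf A^\top\mathbf q,\quad \boldsymbol\mu=\boldsymbol\Gamma\mathbf p,\quad d_i=\mathbf a_i^\top\mathbf Q\mathbf a_i .$$

Thus $\mathbf y=\sigma^2\mathbf q+\mathbf A\boldsymbol\mu$. The EM update is $\gamma_i\leftarrow\mu_i^2+\gamma_i-\gamma_i^2d_i$, so its *fixed points* are the solutions of

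$$\gamma_i(p_i^2-d_i)=0,\qquad i=1,\dots,n. \tag{1}$$

A fixed point is *stationary* if also $p_i^2\le d_i$ for all $i$. These are the first-order conditions for minimizing $\log\det\mathbf Q^{-1}+\mathbf y^\top\mathbf Q\mathbf y$ over $\boldsymbol\gamma\geq0$. This objective is almost surely coercive, so stationary points exist.

Let $\mathbf Q_{-i}$ be $\mathbf Q$ with $\gamma_i$ set to zero, and let $s_i=\mathbf a_i^\top\mathbf Q_{-i}\mathbf a_i$. As in [4], the Sherman–Morrison formula gives

$$\mathbf Q\mathbf a_i=\frac{\mathbf Q_{-i}\mathbf a_i}{1+\gamma_is_i},\qquad d_i=\frac{s_i}{1+\gamma_is_i}. \tag{2}$$

### 2.1. The claimed law and closure

Write $\eta=\mathrm{tr}(\mathbf Q)/m$, $\tau=\mathrm{tr}(\mathbf Q^2)/m$ and $B=\|\mathbf q\|^2/m$, and let $Z\sim\mathcal N(0,1)$. Theorem 1 of [1] asserts that at any fixed point $\gamma_i$ has the law of

$$\Gamma_i=\Big(\big(x_i+\sqrt B\,Z/\eta\big)^2-1/\eta\Big)_+ . \tag{3}$$

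We refute even the weak reading that the Prokhorov distance between the two laws tends to zero, with any dependence allowed between $Z$ and $(\eta,B)$.

Theorem 2 of [1] asserts that, asymptotically,

$$\eta^{-1}=\sigma^2+\frac{S_1}\delta,\qquad \tau=\frac{\eta^2}{1-\eta^2S_2/\delta},\qquad B=\tau\Big(\sigma_g^2+\frac{\overline X_w}\delta\Big), \tag{4}$$

where $S_j=\frac1n\sum_i\mathbb E_Z\big[\big(\frac{\Gamma_i}{1+\eta\Gamma_i}\big)^j\big]$ and $\overline X_w=\frac1n\sum_i\mathbb E_Z\frac{x_i^2}{(1+\eta\Gamma_i)^2}$.

### 2.2. Conventions and scope

Except in Lemma 1 and Sec. 3.4, we rescale so that $\sigma=1$. Then $\mathbf 0\prec\mathbf Q\preceq\mathbf I$. We write "w.h.p." for probability tending to one.

The singular values of $k\le m$ fixed columns of $\mathbf A$ lie within $\sqrt{k/m}+t$ of $1$, except with probability $2e^{-mt^2/2}$. Likewise $\|\mathbf A\|\le1+\sqrt{n/m}+t$, except with probability $e^{-mt^2/2}$ [12, Theorem II.13]. Union bounds give a constant $\beta=\beta(\delta)\in(0,1/100]$ such that w.h.p.

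$$\|\mathbf A\|\le K\triangleq2+\delta^{-1/2},\qquad \max_i\big|\|\mathbf a_i\|-1\big|=o(1),\qquad \|\mathbf A\mathbf w\|^2\ge\tfrac34\|\mathbf w\|^2 \tag{5}$$

for all $\mathbf w$ with at most $\beta m$ nonzero entries.

The replacement law in Sec. 5 is narrower than the claim of [1]. It concerns empirical distributions, gives no rate, and does not cover matched or learned noise. It also does not recover the conditional results of [2] outside its regime. Its proof cites AMP state evolution, which Secs. 3 and 4 do not use.

## 3. FAILURE OF THE COORDINATE-WISE LAW AND THE CLOSURE

### 3.1. An exact energy identity

**Lemma 1** (Energy identity; cf. [2, (34)–(35)])**.** *Every fixed point satisfies*

$$\boldsymbol\mu^\top\mathbf p=m(1-\sigma^2\eta),\qquad \mathbf y^\top\mathbf q=m\big(1+\sigma^2(B-\eta)\big). \tag{6}$$

*Proof.* By (1), $\boldsymbol\mu^\top\mathbf p=\sum_i\gamma_id_i=\mathrm{tr}(\mathbf I-\sigma^2\mathbf Q)$. Now take the inner product of $\mathbf y=\sigma^2\mathbf q+\mathbf A\boldsymbol\mu$ with $\mathbf q$. □

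With $\sigma=1$, set $P=\|\mathbf y\|^2/m$ and $b=\|\mathbf q\|/\|\mathbf y\|\le1$, so that $B=Pb^2$. Cauchy–Schwarz in (6) gives $\eta\ge1-Pb(1-b)$. If $P\to\sigma_g^2\le1$, it follows that

$$\eta\ \ge\ b+(1-b)^2-o(1). \tag{7}$$

Both theorems of this section rest on (7).

### 3.2. Failure of the limiting law

The literal claim already fails at $\boldsymbol\gamma=\mathbf 0$, which always solves (1). For $\mathbf x=\mathbf 0$, formula (3) then converges to the nonzero variable $(\sigma_g^2Z^2-1)_+$. Restricting the claim to stationary points, or to global maximizers of the evidence, does not repair it.

**Theorem 1** (No selection rule obeys the law)**.** *Let $0<\sigma_g\le\sigma$. There is $\xi>0$ such that, for every measurable rule selecting a stationary point from $(\mathbf A,\mathbf y)$, the law (3) fails for $\gamma_1$ under at least one of the signals $\mathbf 0$ and $(\xi,0,\dots,0)$.*

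*Proof.* Fix any $\xi$ and either signal, so that $P\to\sigma_g^2$. Stationarity gives $|p_i|\le\|\mathbf a_i\|$. Since $\mathbf Q^2\preceq\mathbf Q$, we also have $\|\mathbf y-\mathbf q\|^2\le\|\mathbf y\|^2-\|\mathbf q\|^2$. Hence w.h.p.

$$\sum_i\big(|\mathbf a_i^\top\mathbf y|-\|\mathbf a_i\|\big)_+^2\le\|\mathbf A^\top(\mathbf y-\mathbf q)\|^2\le K^2mP(1-b^2).$$

Given $\mathbf v$, the variables $\mathbf a_i^\top\mathbf v$ are independent $\mathcal N(0,\|\mathbf v\|^2/m)$. Also $\|\mathbf A^\top\mathbf A\mathbf x\|\le K^2\xi$. The left side divided by $n$ therefore tends in probability to $\mathbb E(\sigma_g|Z|-1)_+^2>0$. So w.h.p. $b\le1-c$, with $c\in(0,1)$ independent of $\xi$. By (7) and $\eta\le1$, w.h.p.

$$\eta\ge\tfrac12,\qquad \sqrt B/\eta=\sqrt P\,b/\eta\le\rho_0\triangleq(1-c^2/2)\sigma_g .$$

Thus $|\sqrt{\Gamma_1}-x_1|\le\rho_0|Z|+\sqrt2$ w.h.p. Suppose (3) held under both signals. The test $\sqrt{\gamma_1}>\xi/2$ would then distinguish them, with the two error probabilities summing to at most

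$$2\Pr(\rho_0|Z|\ge\xi/2-2)+o(1).$$

Given $\mathbf A$, however, the hypotheses are $\mathcal N(\mathbf 0,\sigma_g^2\mathbf I)$ and $\mathcal N(\xi\mathbf a_1,\sigma_g^2\mathbf I)$. By the Neyman–Pearson lemma and $\|\mathbf a_1\|\to1$, the errors of any test sum to at least $\Pr(\sigma_g|Z|\ge\xi/2)-o(1)$. Since $\rho_0<\sigma_g$, these bounds conflict for large $\xi$. □

In short, (3) would let SBL detect a coefficient more reliably than the optimal test.

### 3.3. Failure of the closure

**Theorem 2** (No fixed point obeys the closure)**.** *Let $0<\sigma_g\le\sigma$ and $\|\mathbf x\|^2=o(m)$. There is $c>0$ such that w.h.p. every fixed point violates the first or third equation of (4) by at least $c$.*

*Proof.* Here $P\to\sigma_g^2$ in probability. It therefore suffices to exclude a deterministic sequence of fixed points along which $P\to\sigma_g^2$ and both equations hold up to $o(1)$.

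Since $\tau\ge\eta^2$ and $\overline X_w\ge0$, the third equation gives $b\ge\eta-o(1)$. Then (7) forces $b\to1$, hence $\eta\to1$ and $B\to\sigma_g^2$. The first equation now gives $S_1\to0$. But $\Gamma_i$ is stochastically smallest when $x_i=0$, so

$$\liminf S_1\ge\mathbb E\big(1-(\sigma_gZ)^{-2}\big)_+>0. \qquad\square$$

The theorem covers the signal $x_i=0.95^{i-1}$ used in [1]. The experiments there sample from (3) without running SBL, so they could not reveal the discrepancy.

### 3.4. Learned noise variance

Learning the noise does not restore (4). The EM noise update is $\sigma^2\leftarrow\sigma^2+\sigma^4(B-\eta)$, so $B=\eta$ at a fixed point with $\sigma>0$. Then (6) and Cauchy–Schwarz give $\eta P\ge1$. For $\mathbf x=\mathbf 0$ we have $P\to\sigma_g^2$, whereas the last two equations of (4) require

$$\eta\sigma_g^2=1-\delta^{-1}\mathbb E(1-Z^{-2})_+^2<1 .$$

## 4. UNIFORM SELF-AVERAGING OF THE RESOLVENT

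For deterministic $\boldsymbol\gamma$, the trace relations below belong to Marchenko–Pastur theory [14]. Proving them uniformly allows $\boldsymbol\gamma$ to depend on the data. Put $\widehat S_j=\frac1n\sum_i\big(\frac{\gamma_i}{1+\eta\gamma_i}\big)^j$.

**Proposition 1** (Uniform trace relations)**.** *Fix $M<\infty$. In probability, uniformly over $\boldsymbol\gamma\ge0$ with $\sum_i\gamma_i\le Mn$,*

$$\frac1n\sum_i|s_i-\eta|\to0,\qquad \eta\Big(1+\frac{\widehat S_1}\delta\Big)\to1,\qquad \tau\Big(1-\frac{\eta^2\widehat S_2}\delta\Big)-\eta^2\to0. \tag{8}$$

*Proof.* Define

$$E_{ij}=\Big|\mathbf a_i^\top\mathbf Q^j\mathbf a_i-\frac{\mathrm{tr}(\mathbf Q^j)/m}{(1+\eta\gamma_i)^j}\Big|,\qquad F(\mathbf A,\boldsymbol\gamma)=\frac1n\sum_i(E_{i1}+E_{i2}).$$

We first show that $F\to0$ uniformly.

*Fixed $\boldsymbol\gamma\in[0,L]^n$.* Here $\mathbf a_i$ is independent of $\mathbf Q_{-i}$. So $\mathbf a_i^\top\mathbf Q_{-i}^j\mathbf a_i$ has conditional mean $\mathrm{tr}(\mathbf Q_{-i}^j)/m$ and conditional variance at most $2/m$. Interlacing gives $|\mathrm{tr}(\mathbf Q_{-i}^j-\mathbf Q^j)|\le1$. By (2), $\mathbb EF\le C_L/\sqrt m$.

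*All $\boldsymbol\gamma\in[0,L]^n$.* On $\{\|\mathbf A\|\le K\}\times[0,L]^n$, the resolvent bound $\|\mathbf Q-\mathbf Q'\|_F\le\|\mathbf A\boldsymbol\Gamma\mathbf A^\top-\mathbf A'\boldsymbol\Gamma'\mathbf A'^\top\|_F$ and Cauchy–Schwarz give

$$|F(\mathbf A,\boldsymbol\gamma)-F(\mathbf A',\boldsymbol\gamma')|\le C_Ln^{-1/2}\big(\|\mathbf A-\mathbf A'\|_F+\|\boldsymbol\gamma-\boldsymbol\gamma'\|\big).$$

Compose $F$ with the Frobenius projection of $\mathbf A$ onto the convex set $\{\|\mathbf A\|\le K\}$, which w.h.p. leaves $\mathbf A$ unchanged. The result has median $o(1)$ and is $C_L/\sqrt{mn}$-Lipschitz in the standard Gaussian matrix $\sqrt m\mathbf A$. By Gaussian concentration [13], it exceeds a fixed $t>0$ with probability at most $e^{-c_Lt^2mn}$ for large $n$. A grid of mesh $1/n$ in $[0,L]^n$ has only $e^{O(n\log n)}$ points. A union bound and the Lipschitz estimate give $\sup_{[0,L]^n}F\to0$.

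*Truncation.* If $\sum_i\gamma_i\le Mn$, capping the entries at $L$ changes at most $Mn/L$ of them. It changes each $\mathbf Q^j$, $j=1,2$, by a matrix of norm at most $1$ and rank at most $2Mn/L$. So $\eta$, $\tau$ and, on average over $i$, the forms $\mathbf a_i^\top\mathbf Q^j\mathbf a_i$ move by $O(M/L)$. Since $\tau\le\eta$, the fractions in $E_{ij}$ move by at most $|\tau-\tau'|+2|\eta-\eta'|$ at uncapped indices. At capped indices they lie in $[0,1]$. Thus $F$ moves by $O(M/L)$. Letting $L\to\infty$ after $n\to\infty$ proves the claim.

*Consequences.* The quantities $\gamma_iE_{ij}$ and $|s_i-\eta|=(1+\gamma_is_i)(1+\gamma_i\eta)E_{i1}$ are bounded by a constant, since $\gamma_id_i\le1$ and $s_i\le K^2$. When $\gamma_i\le L$, they are at most $C_L(E_{i1}+E_{i2})$. Their averages therefore vanish uniformly. Finally, $\mathrm{tr}(\mathbf Q^{j-1}-\mathbf Q^j)=\sum_i\gamma_i\mathbf a_i^\top\mathbf Q^j\mathbf a_i$ yields

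$$1-\eta=\eta\widehat S_1/\delta+o(1),\qquad \eta-\tau=\tau(\widehat S_1-\eta\widehat S_2)/\delta+o(1).$$

Multiply the second relation by $\eta$ and substitute the first. □

## 5. CORRECTED LAW AND CLOSURE IN THE HIGH-THRESHOLD REGIME

Assume that the empirical law of $\mathbf x$ converges, together with its second moment, to that of a square-integrable $X$ independent of $Z$. Put $R=\sqrt{8\varepsilon/\delta}$ and $\alpha=2(\varepsilon+R)$, where $\varepsilon=\varepsilon(\delta)>0$ is small enough that

$$16K^2\varepsilon\le\beta\delta,\qquad 3\alpha\le\beta\delta,\qquad 36\sqrt{6\alpha}\le\delta .$$

Throughout this section we assume

$$\sigma_g+\mathbb E|X|\le\varepsilon\sigma, \tag{9}$$

and again take $\sigma=1$. Sparse signals of arbitrarily large power $\mathbb EX^2$ are allowed.

### 5.1. Scalar functions and the corrected system

For $a\ge0$ and $s>0$, let $g=g(a,s)\in(0,\sqrt s]$ be the positive root of $a=1/g-g/s$. Put $\phi(a,s)=ag=1-g^2/s\in[0,1)$. Implicit differentiation gives

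$$-\partial_ag=\frac{sg^2}{s+g^2}\in\Big(0,\frac s2\Big],\qquad \partial_sg=\frac{g^3}{s(s+g^2)}\in\Big(0,\frac g{2s}\Big]. \tag{10}$$

Hence $|g(a,s)-g(a,s')|\le|\sqrt s-\sqrt{s'}|$. Also $0\le\partial_a\phi\le\sqrt s$ and $0\le\partial_s\phi\le1/(2s)$, so $\phi$ is 1-Lipschitz in each argument for $s\in[\frac34,1]$.

Let $\mathcal G_s$ be the curve of pairs $(\mu,\theta g(|\mu|,s))$, where $\theta=\mathrm{sign}\,\mu$ for $\mu\ne0$ and $\theta\in[-1,1]$ for $\mu=0$. Every stationary point satisfies

$$(\mu_i,p_i)\in\mathcal G_{s_i},\qquad s_i(\gamma_i-\mu_i^2)=\mu_ip_i . \tag{11}$$

Indeed, if $\gamma_i>0$, then (1) and (2) give $\gamma_i=p_i^{-2}-s_i^{-1}$. If $\gamma_i=0$, then $p_i^2\le s_i$.

Given $\eta_*,h\in[\frac34,1]$, define $f$ by $\big(f(u),h(u-f(u))\big)\in\mathcal G_{\eta_*}$. By (10), the map $a\mapsto a+g(a,\eta_*)/h$ has slope in $[\frac13,1)$, so $f$ is well defined, continuous and odd. It vanishes for $|u|\le\sqrt{\eta_*}/h$, in particular on $[-\frac12,\frac12]$, and has slope in $(1,3]$ elsewhere. Moreover $|f(u)-u|\le\min(|u|,\frac43)$. With $a=|f(u)|$, set

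$$\phi_*(u)=\phi(a,\eta_*),\qquad \gamma_*(u)=a^2+\frac{\phi_*(u)}{\eta_*}=\frac1{g(a,\eta_*)^2}-\frac1{\eta_*}.$$

Writing $U=X+\rho Z$, the corrected system of [2] takes the form

$$\eta_*=1-\frac{\mathbb E\phi_*(U)}\delta,\qquad h=1-\frac{\mathbb Ef'(U)}\delta,\qquad \rho^2=\sigma_g^2+\frac{\mathbb E(f(U)-X)^2}\delta. \tag{12}$$

**Lemma 2** (Contraction and solvability)**.** *If $G,G'$ are centered and jointly Gaussian with variances at most $R^2$, then*

$$\mathbb E\big(f(X+G)-f(X+G')\big)^2\le\tfrac\delta4\,\mathbb E(G-G')^2. \tag{13}$$

*System (12) has a solution $(\eta_*,h,\rho)$ in $\mathcal B=[\frac34,1]^2\times[\sigma_g,R]$.*

*Proof.* Markov's inequality gives $\Pr(|X+G|>\frac12)\le\alpha$. The difference in (13) therefore vanishes outside an event of probability at most $2\alpha$, and it is bounded by $3|G-G'|$. Cauchy–Schwarz and the Gaussian fourth moment give (13) with constant $9\sqrt{6\alpha}\le\delta/4$.

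On $\mathcal B$, the first two right sides of (12) lie in $[1-3\alpha/\delta,1]\subset[\frac34,1]$. Use $\mathbb E(f(X)-X)^2\le4\varepsilon/3$ and (13) with $G'=0$. The third right side then lies between $\sigma_g^2$ and $\varepsilon^2+8\varepsilon/(3\delta)+R^2/2\le R^2$. All three are continuous, by dominated convergence and the identity $\mathbb Ef'(U)=\mathbb E[Zf(U)]/\rho$. Brouwer's theorem gives a solution. □

Fix such a solution from now on.

### 5.2. Sparsity of all stationary points

**Lemma 3** (A priori bounds)**.** *There is a constant $M$ such that w.h.p. every stationary point has at most $\beta m/2$ nonzero entries and satisfies $\eta\ge\frac34$, $0\le\gamma_i-\mu_i^2\le\frac43$ for all $i$, and $\sum_i\gamma_i\le Mn$.*

*Proof.* By (6) and $|p_i|\le\|\mathbf a_i\|$,

$$m(B+1-\eta)=\mathbf x^\top\mathbf p+\mathbf v^\top\mathbf q\le\|\mathbf x\|_1\max_i\|\mathbf a_i\|+\tfrac12\|\mathbf v\|^2+\tfrac12mB .$$

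So (9) gives $B+1-\eta\le4\varepsilon/\delta\le\frac14$ w.h.p. On the support $\mathcal S$ of $\boldsymbol\gamma$, equation (1) reads $\|\mathbf a_i\|^2=p_i^2+\mathbf a_i^\top(\mathbf I-\mathbf Q)\mathbf a_i$. Summing over $\mathcal S$,

$$\tfrac12|\mathcal S|\le\|\mathbf A^\top\mathbf q\|^2+\mathrm{tr}\big(\mathbf A^\top(\mathbf I-\mathbf Q)\mathbf A\big)\le K^2m(B+1-\eta)\le\tfrac14\beta m .$$

For $i\in\mathcal S$, the Woodbury identity shows that $\gamma_i-\mu_i^2=\gamma_i-\gamma_i^2d_i$ is a diagonal entry of $(\mathbf A_{\mathcal S}^\top\mathbf A_{\mathcal S}+\boldsymbol\Gamma_{\mathcal S}^{-1})^{-1}$. By (5) it lies in $[0,\frac43]$. Finally,

$$\tfrac34\|\boldsymbol\mu\|^2\le\|\mathbf A\boldsymbol\mu\|^2=\|(\mathbf I-\mathbf Q)\mathbf y\|^2\le\|\mathbf y\|^2=O(n).\qquad\square$$

### 5.3. An approximate stationary point with known law

Let $c_0^2=\mathbb E(f(U)-X)^2>0$. Starting from $\boldsymbol\mu^0=\mathbf x+c_0\mathbf 1$ and $\mathbf z^{-1}=\mathbf 0$, define

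$$\mathbf z^k=\mathbf y-\mathbf A\boldsymbol\mu^k+(1-h)\mathbf z^{k-1},\qquad \mathbf u^k=\boldsymbol\mu^k+\mathbf A^\top\mathbf z^k,\qquad \boldsymbol\mu^{k+1}=f(\mathbf u^k).$$

This iteration is only a proof device, so it may use $\mathbf x$. Let $(G_k)$ be the centered Gaussian sequence, independent of $X$, specified by

$$\mathbb EG_kG_l=\sigma_g^2+\delta^{-1}\mathbb E(X_k-X)(X_l-X),\qquad X_0=X+c_0,\quad X_{k+1}=f(X+G_k).$$

By (12), every $G_k$ has variance $\rho^2$, and the limiting Onsager coefficient $\delta^{-1}\mathbb Ef'(X+G_k)$ equals $1-h$.

State evolution [11, Theorem 1 and Corollary 2] now gives the following. For fixed $k,l$ and every $\psi$ that is pseudo-Lipschitz of order 2, in probability,

$$\frac1n\sum_i\psi(x_i,u_i^k,u_i^l)\to\mathbb E\psi(X,X+G_k,X+G_l),\qquad \frac{(\mathbf z^k)^\top\mathbf z^l}m\to\mathbb EG_kG_l . \tag{14}$$

The cited result is applied conditionally on $\mathbf v$, with initial vector $c_0\mathbf 1$ and Lipschitz maps $\mathbf w\mapsto f(\mathbf x+\mathbf w)-\mathbf x$ and $\mathbf w\mapsto\mathbf v-\mathbf w$. The covariance limits it requires exist by our assumption on $\mathbf x$, and its variances are positive because $c_0\ne0$.

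Below, $o(1)$ denotes a term that vanishes in probability as $n\to\infty$ and then $k\to\infty$, uniformly over stationary points.

**Lemma 4** (Approximate stationarity)**.** *Put $\hat{\boldsymbol\mu}=f(\mathbf u^k)$ and $\hat{\mathbf p}=h(\mathbf u^k-\hat{\boldsymbol\mu})$, so that $(\hat\mu_i,\hat p_i)\in\mathcal G_{\eta_*}$. Then w.h.p. $\hat{\boldsymbol\mu}$ has at most $\beta m/2$ nonzero entries, and*

$$\|\mathbf y-\mathbf A\hat{\boldsymbol\mu}-h\mathbf z^k\|+\|\mathbf A^\top(\mathbf y-\mathbf A\hat{\boldsymbol\mu})-\hat{\mathbf p}\|=o(\sqrt m). \tag{15}$$

*Proof.* By (14), the support has size at most $2\|\mathbf u^k\|_1\le\alpha n+o_{\mathbb P}(n)$, and $\alpha/\delta\le\beta/3$. The two vectors in (15) equal

$$\mathbf z^{k+1}-\mathbf z^k\qquad\text{and}\qquad h(\boldsymbol\mu^{k+1}-\boldsymbol\mu^k)+\mathbf A^\top(\mathbf z^{k+1}-\mathbf z^k).$$

By (14), both $\|\mathbf z^{k+1}-\mathbf z^k\|^2/m$ and $\|\boldsymbol\mu^{k+1}-\boldsymbol\mu^k\|^2/m$ tend to

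$$D_k=\mathbb E(G_{k+1}-G_k)^2=\delta^{-1}\mathbb E(X_{k+1}-X_k)^2 .$$

By (13), $D_k\le D_{k-1}/4$, so $D_k\to0$. □

### 5.4. Limiting law at every stationary point

**Theorem 3** (Corrected law and closure)**.** *Under (9), system (12) has exactly one solution in $\mathcal B$. For every Lipschitz $\psi$, in probability and uniformly over all stationary points,*

$$\frac1n\sum_i\psi(\gamma_i,x_i)\to\mathbb E\psi\big(\gamma_*(X+\rho Z),X\big), \tag{16}$$

$$\eta\to\eta_*,\qquad \tau\to\frac{\eta_*^2}{1-\mathbb E[\phi_*(U)^2]/\delta},\qquad B\to h^2\rho^2,\qquad \frac{\|\boldsymbol\mu-\mathbf x\|^2}n\to\delta(\rho^2-\sigma_g^2). \tag{17}$$

*Proof.* Take any stationary point. Put $\boldsymbol\Delta=\boldsymbol\mu-\hat{\boldsymbol\mu}$, and let $T$ be the union of the supports of $\boldsymbol\mu$ and $\hat{\boldsymbol\mu}$. Lemmas 3 and 4 give $|T|\le\beta m$. Lemma 3 and Proposition 1 give $\sum_i|s_i-\eta|=o(m)$. We bound $\|\boldsymbol\Delta\|$ and $|\eta-\eta_*|$ in terms of each other.

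By (11), $p_i=\theta_ig(|\mu_i|,s_i)$. Set $\bar p_i=\theta_ig(|\mu_i|,\eta_*)$, so that

$$|\bar p_i-p_i|\le|\sqrt{s_i}-\sqrt{\eta_*}|\le|s_i-\eta|^{1/2}+|\eta-\eta_*| .$$

Both $(\mu_i,\bar p_i)$ and $(\hat\mu_i,\hat p_i)$ lie on $\mathcal G_{\eta_*}$, along which $p+\mu/2$ is nondecreasing by (10). Hence $(\hat p_i-\bar p_i)\Delta_i\le\Delta_i^2/2$. Using $\mathbf p=\mathbf A^\top(\mathbf y-\mathbf A\boldsymbol\mu)$, (5) and (15),

$$\begin{aligned}\tfrac34\|\boldsymbol\Delta\|^2\le\|\mathbf A\boldsymbol\Delta\|^2&=\boldsymbol\Delta^\top(\hat{\mathbf p}-\mathbf p)+o(\sqrt m)\|\boldsymbol\Delta\|\\&\le\tfrac12\|\boldsymbol\Delta\|^2+\big(\sqrt{\beta m}\,|\eta-\eta_*|+o(\sqrt m)\big)\|\boldsymbol\Delta\| .\end{aligned}$$

Therefore

$$\|\boldsymbol\Delta\|/\sqrt m\le4\sqrt\beta\,|\eta-\eta_*|+o(1). \tag{18}$$

In the other direction, (6) and (11) give $m(1-\eta)=\sum_i\phi(|\mu_i|,s_i)$. Replacing each $s_i$ by $\eta$ costs at most $\sum_i|\mu_i||s_i-\eta|^{1/2}=o(m)$. Also, (12) and (14) give $m(1-\eta_*)=\sum_i\phi(|\hat\mu_i|,\eta_*)+o(m)$. Only indices in $T$ contribute to these sums. The Lipschitz property of $\phi$ and (18) yield

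$$|\eta-\eta_*|\le\sqrt{\beta/m}\,\|\boldsymbol\Delta\|+\beta|\eta-\eta_*|+o(1)\le5\beta|\eta-\eta_*|+o(1).$$

Since $5\beta<1$, we obtain $\eta\to\eta_*$ and $\|\boldsymbol\Delta\|=o(\sqrt m)$.

By (15), $\|\mathbf q-h\mathbf z^k\|$ and $\|\mathbf p-\hat{\mathbf p}\|$ are now $o(\sqrt m)$. The limits of $B$ and of the squared error follow from (14). Next, (11), Lemma 3 and the definition of $\gamma_*$ give

$$|\gamma_i-\gamma_*(u_i^k)|\le|\mu_i^2-\hat\mu_i^2|+\eta_*^{-1}\big(|\mu_ip_i-\hat\mu_i\hat p_i|+\tfrac43|s_i-\eta_*|\big).$$

The right side sums to $o(m)$ by Cauchy–Schwarz. Since $\gamma_*$ is pseudo-Lipschitz of order 2, (14) proves (16). The limit of $\tau$ follows from (8), (16) and the identity $\phi_*=\eta_*\gamma_*/(1+\eta_*\gamma_*)$.

Finally, the argument applies to any solution in $\mathcal B$, and the limits (17) determine $(\eta_*,h,\rho)$. The solution is therefore unique. □

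### 5.5. Comparison with the claimed law

Put $\kappa=1/h-1/\eta_*$. Above the threshold we have $|u|=1/g+\kappa g$, and solving for $1/g$ gives

$$\gamma_*(u)=\Big[\tfrac14\big(|u|+\sqrt{u^2-4\kappa}\big)^2-\frac1{\eta_*}\Big]\mathbf 1\{|u|>\sqrt{\eta_*}/h\}.$$

This would be (3) if $\kappa$ were zero. But $f'>1>\phi_*$ wherever $f\ne0$, so (12) forces $h<\eta_*$ and $\kappa>0$.

For $X=0$, the claimed variable (3) becomes $\big((hU/\eta_*)^2-1/\eta_*\big)_+$. It has the correct atom at zero. Whenever it is positive, it is strictly smaller than $\gamma_*(U)$, because $h|U|=g+ha<g+\eta_*a=\eta_*/g$.

## 6. CONCLUSION

The chi-square law and three-scalar closure of [1] fail even for evidence maximizers with matched noise. The two trace equations remain valid with empirical averages whenever the variances have bounded mean. Under (9), all stationary points are sparse and close to a common AMP iterate, which gives the corrected law of [2] without branch assumptions. We have not proved an unconditional law for matched or learned noise.

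## 7. REFERENCES

[1] F. Xiao and D. Slock, "Large-system fixed-point law and deterministic closure for sparse Bayesian learning," in *Proc. IEEE ICASSP*, 2026.

[2] F. Xiao and D. T. M. Slock, "Large-system analysis of sparse Bayesian learning," arXiv:2609.06560, 2026.

[3] M. E. Tipping, "Sparse Bayesian learning and the relevance vector machine," *J. Mach. Learn. Res.*, vol. 1, pp. 211–244, 2001.

[4] M. E. Tipping and A. C. Faul, "Fast marginal likelihood maximisation for sparse Bayesian models," in *Proc. AISTATS*, 2003.

[5] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," *IEEE Trans. Inf. Theory*, vol. 58, no. 4, 2012.

[6] D. Donoho and A. Montanari, "High dimensional robust M-estimation: Asymptotic variance via approximate message passing," *Probab. Theory Relat. Fields*, vol. 166, 2016.

[7] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala, "Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula," arXiv:2502.20003, 2025.

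[8] P.-L. Loh and M. J. Wainwright, "Regularized M-estimators with nonconvexity: Statistical and algorithmic theory for local optima," *J. Mach. Learn. Res.*, vol. 16, 2015.

[9] D. Wipf and Y. Wu, "Dual-space analysis of the sparse linear model," arXiv:1207.2422, 2012.

[10] E. Davies, H. Lee, J. S. Sandhu, and J. Shi, "Potential Hessian ascent III: Sampling the Sherrington–Kirkpatrick model at β < 1/2," arXiv:2605.03718, 2026.

[11] R. Berthier, A. Montanari, and P.-M. Nguyen, "State evolution for approximate message passing with non-separable functions," *Inf. Inference*, vol. 9, no. 1, 2020. Numbering as in arXiv:1708.03950.

[12] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, North-Holland, 2001.

[13] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford Univ. Press, 2013.

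[14] V. A. Marchenko and L. A. Pastur, "Distribution of eigenvalues for some sets of random matrices," *Math. USSR-Sb.*, vol. 1, no. 4, 1967.
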